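\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}_{>0}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WAlt}{\mathsf{W}_{\mathrm{Alt}}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Lose}{\mathsf{Lose}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\KPred}{\mathsf{KPred}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\ext}{\mathsf{exit}}
\newcommand{\red}[1]{\left\lceil #1\right\rceil}
\newcommand{\dn}{{\downarrow}}

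\title{Linearly Many Antichain Iterations for Concurrent Parameterized Games with Prefix-Independent Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concurrent parameterized game, Eve faces a fixed but unknown number of opponents. For reachability objectives, Bertrand, Bouyer and Staquet showed that a least fixed-point iteration on antichains converges to the maximal elements of her winning region in the knowledge game.

We give a greatest fixed-point iteration on the same antichains that is correct for every prefix-independent objective. On an arena with $n$ vertices, it stabilizes within $n$ iterations, whatever the constraints and the number $s$ of actions. We show that the earlier iteration needs $(\frac12+o(1))n^3s$ steps in the worst case, as $n,s\to\infty$. We then consider parity objectives, with constraints given as finite unions of intervals. Membership in the winning region can be decided in polynomial space and in time $n^{(1+o(1))ns}$, up to a polynomial factor, and this exponent is optimal under the strong exponential time hypothesis. The problem is \textsf{PSPACE}-complete in general. For each fixed $n\ge5$, we show that it is \textsf{coNP}-complete, and in \textsf{PTIME} on deterministic arenas.
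\end{abstract}

\section{Introduction}

\paragraph{Parameterized verification.}
Many protocols are designed for any number of identical participants. Proving them correct means reasoning about an infinite family of finite systems. This is possible for several communication mechanisms~\cite{GS92,Esp14}. The corresponding synthesis question asks for one controller that works for every size of the population.

\paragraph{Concurrent parameterized games.}
Bertrand, Bouyer and Majumdar~\cite{BBM19} model this question by a finite arena whose transitions depend on an action of Eve and on the number $k$ of her opponents. Eve does not see $k$, but every edge she observes restricts its possible values. The \emph{knowledge game} makes this explicit: its positions are pairs $(v,K)$, where $K$ is the set of values still possible. When edges are constrained by finite unions of intervals, deciding the winner of a reachability game is \textsf{PSPACE}-complete, and \textsf{NP}-complete on deterministic arenas~\cite{BBM19}.

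Eve's winning region is downward-closed in $K$. Bertrand, Bouyer and Staquet~\cite{BBS26} use this to define two sequences of antichains, $(\W^i)$ and $(\WAlt^i)$. Their main theorem states that, for reachability, both sequences stabilize on the maximal elements of the winning region. Termination follows from the finiteness of a lattice, and no rate of convergence is given.

\paragraph{Contributions.}
We strengthen this theorem in two respects: the class of objectives and the number of iterations. Let $n$ be the number of vertices and $s$ the number of actions.

Our main result (Theorem~\ref{thm:main}) is a sequence of antichains $(\Z^i)$ such that $\Z^n$ consists of the maximal elements of the winning region, for \emph{every prefix-independent objective}. This covers reachability (with an absorbing target), parity, Muller and mean-payoff objectives. The bound depends neither on the actions nor on the constraints. It can be lowered to the number of vertices on a longest simple path, and this is tight. For comparison, we prove that the worst-case number of iterations of $\W$ and $\WAlt$ is $(\frac12+o(1))n^3s$ as $n,s\to\infty$ (Theorem~\ref{thm:rate}). The reason for the linear bound is that Eve's adversary can restrict himself to \emph{minimal} losing knowledge sets. Once such a set shrinks, the play never returns to a vertex it has already visited.

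An iteration of $\Z$ solves ordinary two-player games on the graph of the arena, so fewer iterations do not by themselves mean a faster algorithm. The underlying structure does, however, give new complexity bounds. Consider parity objectives, with constraints given as finite unions of intervals.
\begin{itemize}
\item Membership in the winning region is decidable in polynomial space and in time $n^{ns}(s+1)^n$ times a polynomial, although the knowledge game may have $2^{\Omega(n^2s)}$ reachable positions. Under the strong exponential time hypothesis, this factor cannot be replaced by $n^{(1-\varepsilon)ns}$ (Theorems~\ref{thm:algo} and~\ref{thm:hard}).
\item For each fixed $n\ge5$, membership is \textsf{coNP}-complete. On deterministic arenas, it is in \textsf{PTIME} for each fixed $n$ (Theorems~\ref{thm:conp} and~\ref{thm:det}).
\end{itemize}
Finally, for parity objectives and arbitrary constraints, the largest possible winning antichain has $2^{n^{(1+o(1))ns}}$ elements as $n,s\to\infty$ (Theorem~\ref{thm:size}). All our lower bounds already hold for reachability.

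\paragraph{Related work.}
Antichains were applied to games of imperfect information by De~Wulf, Doyen and Raskin~\cite{DDR06}, and to multi-environment Markov decision processes in~\cite{VJJ23}. Asta and Avni~\cite{AA26} study turn-based games against an opponent with a hidden color. For parity objectives, they prove \textsf{NP}-completeness when the color determines the opponent's moves. Their non-deterministic variant is \textsf{PSPACE}-complete.

A parameterized reachability game can be read as a generalised reachability game~\cite{FH10,BFH26}: for each $k$, Eve must reach the target or see an edge that excludes $k$. Three ideas from that area are close to ours. First, the bound on the adversary's memory in~\cite{FH10,BFH26} keeps extremal sets at each vertex, which correspond to our minimal losing sets. We use them to bound the depth of the computation, for general objectives. Second, Marcinkowski and Truderung~\cite{MT02} show that, against a positive winning condition, the adversary can repeat his earlier choices along each play. For reachability, this principle would already give a game with about $(n+1)^{ns}$ positions, and the upper bound in Theorem~\ref{thm:size}. Lemma~\ref{lem:blocks} is a structured form of it that covers parity objectives and can be evaluated in polynomial space. Third, Chatterjee, de~Alfaro and Majumdar~\cite{CAM08} show that coverage games drop from \textsf{PSPACE} to \textsf{coNP} when the system can be reset. Our \textsf{coNP} bound needs no reset. Lastly, the potential argument for the upper bound in Theorem~\ref{thm:rate} is in the spirit of the analysis of real-time search~\cite{KS95}.

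\section{Concurrent Parameterized Games}

We use the model of~\cite{BBM19,BBS26}, with more general objectives.

\begin{definition}[Parameterized arena]
A \emph{parameterized arena} consists of finite sets $V$ of vertices and $\Sigma$ of actions, and a function $\Delta:V\times\Sigma\times\N\to\mathcal P(V)$. We write $n=|V|$ and $s=|\Sigma|$.
\end{definition}

Each vertex $v$ has a set $\En(v)$ of \emph{enabled} actions, and for every $k$ we have $\Delta(v,a,k)\ne\emptyset$ exactly when $a\in\En(v)$. We assume $\En(v)\neq\emptyset$, adding self-loops if necessary. The arena is \emph{deterministic} if $|\Delta(v,a,k)|\le1$ always holds. Let
\[
\nabla(v,a,v')=\{k\in\N\mid v'\in\Delta(v,a,k)\}.
\]
A triple $e=(v,a,v')$ is an \emph{edge} if its \emph{constraint} $\nabla(e)$ is non-empty. We write $E$ for the set of edges. For $H\subseteq E$ and non-empty $K\subseteq\N$, let
\[
\nabla(H)=\bigcap_{e\in H}\nabla(e)\qquad\text{and}\qquad E_K=\{e\in E\mid K\subseteq\nabla(e)\},
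\]
with $\nabla(\emptyset)=\N$. Unless stated otherwise, constraints are arbitrary sets.

A path $v_0a_0v_1a_1\cdots$ is a \emph{$k$-path} if the constraints of all its edges contain $k$. A \emph{strategy} for Eve maps each finite path to an action enabled at its last vertex. An \emph{objective} is a set $\Omega$ of infinite paths. It is \emph{prefix-independent} if deleting the first edge of a path never changes its membership in $\Omega$. \emph{All objectives below are prefix-independent.}

A \emph{parity} objective assigns integer priorities to vertices and requires the largest priority seen infinitely often to be even. A \emph{reachability} objective requires a visit to a target $t$. We take $t$ to be absorbing, which changes neither the winning region nor the sequences of~\cite{BBS26}. Reachability is then a parity objective.

\paragraph{Knowledge game.}
A \emph{position} is a pair $(v,K)\in V\times\mathcal P(\N)$. From it, Eve chooses $a\in\En(v)$, and her adversary Adam moves to some $(v',K\cap\nabla(v,a,v'))$ with a non-empty second component. Eve wins if the underlying path is in $\Omega$. Since $E$ is finite, an infinite path from $v$ underlies a play from $(v,K)$ if and only if it is a $k$-path for some $k\in K$. This justifies the following definition.

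\begin{definition}[Winning region]
A position $(v,K)$ is \emph{winning} if Eve has a strategy $\sigma$ such that, for every $k\in K$, every infinite $k$-path from $v$ that follows $\sigma$ is in $\Omega$. Otherwise it is \emph{losing}. The set of winning positions is denoted $\Win$. It contains all positions $(v,\emptyset)$.
\end{definition}

Suppose that $\sigma$ wins from $(v,K)$, and that a finite path from $v$ to $u$ follows $\sigma$ and has edge set $H$. By prefix-independence, the continuation of $\sigma$ wins from $(u,K\cap\nabla(H))$. We call this the \emph{residual property}.

\paragraph{Antichains.}
Let $(v,K)\sqsubseteq(v',K')$ if $v=v'$ and $K\subseteq K'$. For a set $S$ of positions, $\red S$ is its antichain of maximal elements and $S\dn$ is its downward closure.

Two integers are equivalent if they belong to the same constraints. The finitely many classes are called \emph{atoms}, and $\mathcal K$ is the lattice of unions of atoms. We say that $S$ is \emph{closed} if it is downward-closed, contains every $(v,\emptyset)$, and membership of $(v,K)$ depends only on $v$ and on the atoms that $K$ meets. In that case $\red S\subseteq V\times\mathcal K$ and $S=\red S\dn$. The set $\Win$ is closed.

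The operators and the first sequence of~\cite{BBS26} are
\begin{align*}
\KPred[v,a](S)&=\{K\mid \forall v'\in V:(v',K\cap\nabla(v,a,v'))\in S\},\\
\Pred(S)&=\{(v,K)\mid\exists a\in\En(v):K\in\KPred[v,a](S)\},\\
\W^0&=\{(t,\N)\}\cup\{(v,\emptyset)\mid v\ne t\},\qquad
\W^{i+1}=\red{\W^i\cup\Pred(\W^i\dn)}.
\end{align*}
By induction, $\W^i\dn$ is the closed set of positions $(v,K)$ from which one strategy reaches $t$ within $i$ steps for every $k\in K$. The second sequence $(\WAlt^i)$ is defined directly on maximal elements. We only need the following fact about the two sequences.

\begin{theorem}[\cite{BBS26}]\label{thm:source}
For a reachability objective, $\W^i=\WAlt^i$ for all $i$. These sequences stabilize, and their limit is $\W^\infty=\red\Win$.
\end{theorem}

\section{Symbolic computation of the winning region}

We first study the positions that Eve only just loses. We then define the sequence $(\Z^i)$, prove that it converges in linearly many steps, and express it by operations on antichains. The section ends with the convergence rate of $(\W^i)$.

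\subsection{Minimal losing positions}

A losing position $(v,J)$ is \emph{minimal} if $(v,J')$ is winning for all $J'\subsetneq J$. Every losing position $(v,K)$ lies above a minimal one: keep one element of $K$ in each atom it meets, then remove elements while the position remains losing. In particular, the set $J$ of a minimal losing position is finite and non-empty.

\begin{definition}
The game $\Min$ is played on minimal losing positions. At $(u,J)$, Eve chooses $a\in\En(u)$. Adam then chooses a minimal losing position $(u',J')$ with $J'\subseteq J\cap\nabla(u,a,u')$, and loses if there is none. Eve wins an infinite play if its underlying path is in $\Omega$.
\end{definition}

In $\Min$, Adam tells Eve as much as he can afford to. The next lemma shows that this does not harm him, and that it constrains the shape of plays.

\begin{lemma}\label{lem:min}
\begin{enumerate}
\item If $(u,J')$ is reachable from $(u,J)$ in $\Min$, then $J'=J$.
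\item Eve has no winning strategy in $\Min$, from any position.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, $J'\subseteq J$ and $(u,J')$ is losing, so $J'=J$ by minimality.

For the second, suppose that Eve wins $\Min$ from $(v,J)$ with a strategy $\tau$, and choose this position with $|J|$ least. By prefix-independence, she wins $\Min$ from every position reached under $\tau$. All these positions therefore have second component $J$.

We build a strategy in the arena, starting from $v$, by simulating $\tau$. Suppose that the simulated play is at $(u,J)$, that $\tau$ chooses $a$, and that the next vertex in the arena is $u'$. If $(u',J\cap\nabla(u,a,u'))$ is winning, Eve switches for good to a strategy that wins from it. Otherwise this position lies above a minimal losing position $(u',J')$. The latter is a legal answer of Adam in $\Min$, so $J'=J$, and the simulation continues from $(u',J)$.

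Let $k\in J$, and consider an infinite $k$-path that follows this strategy. If Eve switches after an edge $e$, then $k\in J\cap\nabla(e)$, so a suffix of the path is in $\Omega$. If she never switches, the path underlies a play of $\tau$. In both cases the path is in $\Omega$. Thus $(v,J)$ is winning, a contradiction.
\end{proof}

\subsection{A greatest fixed-point characterization}

For a set $H$ of edges and a set $F$ of vertex--action pairs, let $G(H,F)$ be the following two-player game on $V$. At $u$, Eve chooses $a\in\En(u)$, and loses if $(u,a)\in F$. Otherwise Adam follows an edge $(u,a,u')\in H$, and loses if there is none. Eve wins an infinite play if it is in $\Omega$.

Suppose that $S$ over-approximates the winning region. We test a knowledge set $J$ by forbidding the actions that may leave $S$, and by letting Adam use only the edges that reveal nothing. A position is kept if all its non-empty subsets pass the test.

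\begin{definition}\label{def:Z}
For a closed set $S$ and a non-empty $J\subseteq\N$, the \emph{local game} is
\[
\Loc(J,S)=G\bigl(E_J,\ \{(u,a)\mid J\notin\KPred[u,a](S)\}\bigr).
\]
Let
\[
\Phi(S)=\{(v,K)\mid\text{Eve wins $\Loc(J,S)$ from $v$ for every non-empty }J\subseteq K\}.
\]
The antichains $\Z^i$ are given by $\Z^0=\{(v,\N)\mid v\in V\}$ and $\Z^{i+1}=\red{\Phi(\Z^i\dn)}$.
\end{definition}

The game $\Loc(J,S)$ depends on $J$ only through the atoms it meets. Hence $\Phi(S)$ is closed, and $\Z^{i+1}\dn=\Phi(\Z^i\dn)$. It also follows that $J$ and $K$ may be restricted to $\mathcal K$. So an iteration can be performed by solving one game on $V$ for each element of $\mathcal K$. This is effective whenever these games can be solved and the constraints admit effective Boolean operations and emptiness tests.

\begin{lemma}\label{lem:sound}
For every $i$, we have $\Win\subseteq\Z^i\dn$.
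\end{lemma}

\begin{proof}
The case $i=0$ is clear. Assume $\Win\subseteq S$ with $S$ closed, let $\sigma$ win from $(v,K)$, and let $\emptyset\ne J\subseteq K$. Eve uses $\sigma$ in $\Loc(J,S)$. Suppose that it chooses $a$ at $u$ after a path with edges in $E_J$. By the residual property and downward closure, $(u',J\cap\nabla(u,a,u'))$ is winning for every $u'$. So $(u,a)$ is not forbidden. An infinite play is a $k$-path for each $k\in J$, and is therefore in $\Omega$. Thus $(v,K)\in\Phi(S)$.
\end{proof}

The \emph{rank} of a minimal losing position is the largest number of positions on a repetition-free path of $\Min$ starting there.

\begin{lemma}\label{lem:rank}
A minimal losing position of rank at most $i$ does not belong to $\Z^i\dn$.
\end{lemma}

\begin{proof}
Ranks are positive, so the case $i=0$ is vacuous. Assume the claim for $i$. Suppose that $(v,J)$ has rank at most $i+1$ and belongs to $\Z^{i+1}\dn$. Then Eve has a strategy $\tau$ that wins $\Loc(J,\Z^i\dn)$ from $v$. We show that she can use it to win $\Min$ from $(v,J)$.

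Suppose that the play of $\Min$ has so far kept the set $J$ and followed $\tau$. Its edges are in $E_J$, so it is also a play of the local game. Let $(u,J)$ be its last position, $a$ the action of $\tau$, and $(u',J')$ an answer of Adam. Since $(u,a)$ is not forbidden, $(u',J\cap\nabla(u,a,u'))$ belongs to $\Z^i\dn$. Hence so does $(u',J')$.

Assume $J'\ne J$. Take a repetition-free path from $(v,J)$ to $(u,J)$. All its positions have the set $J$, so we may append to it any repetition-free path from $(u',J')$ without creating a repetition. Thus $(u',J')$ has rank at most $i$, contrary to the induction hypothesis.

The set $J$ is therefore kept forever. Either Adam gets stuck, or the underlying path is an infinite play of $\tau$ in the local game, and is in $\Omega$. This contradicts Lemma~\ref{lem:min}(2).
\end{proof}

Let $\ell\le n$ be the largest number of vertices on a simple path of the arena. For a reachability objective we count only the paths that avoid $t$, so that $\ell\le n-1$. The two lemmas give our main result.

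\begin{theorem}\label{thm:main}
For every parameterized arena, every prefix-independent objective and every $i\ge\ell$, we have $\Z^i=\red\Win$. In particular, $\Z^n$ is the antichain of maximal elements of Eve's winning region. For reachability, $\Z^{n-1}=\W^\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min}(1), a repetition-free path of $\Min$ projects to a simple path of the arena. For reachability this path avoids $t$, since no position $(t,K)$ is losing. So all ranks are at most $\ell$. By Lemma~\ref{lem:rank}, $\Z^i\dn$ contains no minimal losing position when $i\ge\ell$. Being downward-closed, it contains no losing position. Lemma~\ref{lem:sound} gives the other inclusion.
\end{proof}

\begin{example}
The bound is tight for every $\ell\ge1$. Take vertices $c_1,\dots,c_\ell,t$, with $c_\ell$ and the target $t$ absorbing, and $\Sigma=\{0,1\}$. For $j<\ell$, action $a$ leads from $c_j$ to $c_{j+1}$ if the $j$-th lowest bit of $k$ is $a$, and to $t$ otherwise. The position $(c_1,\N)$ is losing, as every word that Eve can spell matches some $k$.

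However, $(c_j,\N)\in\Z^i$ whenever $i+j\le\ell$, by induction on $i$. Indeed, for $i\geq 1$, no action at $c_j$ is forbidden in $\Loc(J,\Z^{i-1}\dn)$. Eve plays the opposite of the $j$-th bit of some $k\in J$, and Adam is stuck or moves to $t$. Thus $\Z^{\ell-1}\ne\red\Win$.
\end{example}

\subsection{An operational form}

As with $\WAlt$, the iteration can be written without the lattice $\mathcal K$. A \emph{threat} at $v$ is a pair $(H,X)$ of sets of edges such that Eve does not win $G(H,F_X)$ from $v$, where $F_X=\{(u,a)\mid\exists u':(u,a,u')\in X\}$. Threats depend only on the graph and the objective.

\begin{proposition}\label{prop:threat}
Let $S$ be closed. Then $(v,K)\notin\Phi(S)$ if and only if some threat $(H,X)$ at $v$ satisfies
\[
K\cap\nabla(H)\ne\emptyset\quad\text{and}\quad(u',K\cap\nabla(H\cup\{e\}))\notin S\ \text{ for all }e=(u,a,u')\in X.
\]
\end{proposition}

\begin{proof}
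Suppose that Eve does not win $\Loc(J,S)$ from $v$, where $\emptyset\ne J\subseteq K$. Take $H=E_J$, and let $X$ consist of the edges $e=(u,a,u')$ with $(u',J\cap\nabla(e))\notin S$. Then $G(H,F_X)=\Loc(J,S)$. Both conditions follow from $J\subseteq K\cap\nabla(H)$ and the downward closure of $S$.

Conversely, given such a threat, take $J=K\cap\nabla(H)$. In $\Loc(J,S)$, Adam may use all edges of $H$, and all pairs of $F_X$ are forbidden. A strategy winning this game from $v$ would also win $G(H,F_X)$.
\end{proof}

Write $\Z^i(v)=\{K\mid(v,K)\in\Z^i\}$ and $\overline A=\N\setminus A$. Since $K\cap A\subseteq K'$ is equivalent to $K\subseteq K'\cup\overline A$, the proposition shows that $\Z^{i+1}(v)$ is the meet, over all threats $(H,X)$ at $v$, of the antichains
\[
\red{\bigl\{\overline{\nabla(H)}\bigr\}\cup\bigl\{K'\cup\overline{\nabla(H\cup\{e\})}\ \big|\ e=(u,a,u')\in X,\ K'\in\Z^i(u')\bigr\}}.
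\]
Here the meet consists of the maximal sets obtained by intersecting one member of each antichain, and the empty meet is $\{\N\}$.

\subsection{How fast is the least fixed-point computation?}

Knowledge shrinks at most $|E|\le n^2s$ times along a play, which easily gives an $O(n^3s)$ bound for $\W$. We show that this order is attained, and we find the leading constant.

\begin{lemma}\label{lem:upper}
For a reachability objective, $\W^i=\W^\infty$ for all $i\ge(n-1)+\frac12 sn(n-1)^2$.
\end{lemma}

\begin{proof}
Let $(v,K)$ be winning, with $v\ne t$ and $K\ne\emptyset$. We give a strategy that reaches $t$ within the stated number of steps.

Let $H$ be a set of edges that do not enter $t$, and suppose that $K_H=K\cap\nabla(H)$ is non-empty. Write $H(u,a)=\{u'\mid(u,a,u')\in H\}$. Call $a\in\En(u)$ \emph{$H$-safe} at $u$ if $K_H\in\KPred[u,a](\Win)$. Define an increasing sequence by $D_H^0=\emptyset$ and
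\[
D_H^{i+1}=\{u\ne t\mid H(u,a)\subseteq D_H^i\text{ for some action $a$ that is $H$-safe at }u\}.
\]
Let $d_H(u)$ be the least $i$ with $u\in D_H^i$, if there is one. The sequence is constant as soon as two consecutive terms agree. So the values of $d_H$ form an initial segment of $\{1,\dots,n-1\}$.

We claim that $(u,K_H)\in\W^i\dn$ and $u\ne t$ imply $u\in D_H^i$. This is vacuous for $i=0$. For the induction step, an enabled action $a$ with $K_H\in\KPred[u,a](\W^i\dn)$ is $H$-safe, and $(u',K_H)\in\W^i\dn$ for each $u'\in H(u,a)$. By Theorem~\ref{thm:source}, $d_H(u)$ is therefore defined whenever $u\neq t$ and $(u,K_H)$ is winning.

Eve remembers the set $H$ of edges seen so far. At $u\ne t$, she plays an $H$-safe action $a$ with $H(u,a)\subseteq D_H^{d_H(u)-1}$. Along a $k$-path with $k\in K$, the set $K_H$ contains $k$ and the position $(u,K_H)$ remains winning, so this is well defined. Let the \emph{potential} be $d_H(u)$, and $0$ on reaching $t$. The \emph{cost} of a step is $1$ plus the change of potential. A step to $t$, or along an edge already in $H$, has cost at most $0$.

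Consider a new edge $(u,a,x)$ with $x\ne t$. Let $H'=H\cup\{(u,a,x)\}$ and $j=|H(u,a)|$. Every $H$-safe action is $H'$-safe, and $H'$ differs from $H$ only at $u$. Induction gives $D_H^i\subseteq D_{H'}^i$ for $i<d_H(u)$. So $d_{H'}$ is smaller than $d_H(u)$ on the $j$ vertices of $H(u,a)$. Every integer $i$ with $d_H(u)\le i\le d_{H'}(x)$ is thus the value of $d_{H'}$ at one of the other $n-1-j$ non-target vertices. The cost $d_{H'}(x)-d_H(u)+1$ is therefore at most $n-1-j$.

For a given pair $(u,a)$, each $j\in\{0,\dots,n-2\}$ occurs at most once. This pair contributes at most $n(n-1)/2$ to the total cost, and there are at most $(n-1)s$ pairs. The number of steps until $t$ is reached is at most the total cost plus the initial potential, which is at most $n-1$.
\end{proof}

For the lower bound, Adam makes Eve discover almost every edge separately, with a long walk between two discoveries.

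\begin{lemma}\label{lem:lower}
Let $r,g\ge2$, $q\ge1$ and $L=(r-1)g$. There is a reachability game with $rg+2$ vertices and $2r+q$ actions, whose constraints are finite unions of intervals, such that $\W^i\ne\W^\infty$ for all $i<r(gq-1)L(L+1)/2$.
\end{lemma}

\begin{proof}
\emph{The arena.} Besides $t$ and an absorbing vertex $\bot$, there are $rg$ \emph{ordinary} vertices, split into groups $U_1,\dots,U_r$ of size $g$. For each $c\le r$, list all ordinary vertices as $x^c_1,\dots,x^c_{rg}$, so that $U_c=\{x^c_{L+1},\dots,x^c_{rg}\}$. Put $x^c_{rg+1}=x^c_{L+1}$.

The actions are $\nxt_b$ and $\ext_b$ for $1\le b\le r$, and $1,\dots,q$. The pairs in $P_b=U_b\times\{1,\dots,q\}$ are called \emph{probes}. These probes, and the pairs $(w,\nxt_b)$ and $(w,\ext_b)$ for ordinary $w$, have \emph{type} $b$.

Consider the triples $(c,j,\pi)$ with $1\le c\le r$, $1\le j\le L$ and $\pi\in P_c$. The \emph{level} of such a triple is $(c,j)$, and levels are ordered lexicographically. Number the triples $1,\dots,M$ by non-decreasing level, and let all $k>M$ behave like $M$. For $k=(c,j,\pi)$ and a pair $(w,a)$ of type $b$, the set $\Delta(w,a,k)$ consists of $t$ and the following vertices.
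\begin{itemize}
\item If $b>c$: the vertex $\bot$.
\item If $b<c$: all ordinary vertices.
\item If $(w,a)=(x_i^c,\nxt_c)$: the vertex $x^c_{i+1}$.
\item If $(w,a)=(x_i^c,\ext_c)$: the vertex $\bot$ if $i\ge j$, and none otherwise.
\item If $(w,a)\in P_c$: the vertices $x^c_1,\dots,x^c_{j-1}$, and also $x^c_j$ if $(w,a)\ne\pi$.
\end{itemize}

\emph{Eve wins from $(x_1^1,\N)$.} Her candidate is the least number $(c,j,\pi)$ compatible with the path so far. She plays $\nxt_c$ until she reaches the vertex of $\pi$, then the action of $\pi$, then $\ext_c$. She restarts this plan whenever the candidate changes. The true number has level at least $(c,j)$, so none of these moves leads to $\bot$. If the candidate does not change, the plan reaches $t$. It changes fewer than $M$ times.

\emph{Adam delays her.} He maintains a level $(c,j)$ and a non-empty set $R\subseteq P_c$, with the following invariant. The current vertex is $x_i^c$ for some $i\ge j$, and the path is compatible with every $(c,j,\pi)$ for $\pi\in R$, and with every number of higher level. He starts at $x_1^1$ with level $(1,1)$ and $R=P_1$.

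If Eve plays $\ext_c$ or a pair of type greater than $c$, he moves to $\bot$, and $t$ is never reached. He answers a pair of smaller type by staying at the same vertex, and $\nxt_c$ by moving to $x^c_{i+1}$. He answers a probe $\pi\in P_c$ as follows.
\begin{itemize}
\item If $R\ne\{\pi\}$, he moves to $x_j^c$ and removes $\pi$ from $R$.
\item If $R=\{\pi\}$ and $j<L$, he moves to $x^c_{j+1}$, with level $(c,j+1)$ and $R=P_c\setminus\{\pi\}$.
\item If $R=\{\pi\}$, $j=L$ and $c<r$, he moves to $x_1^{c+1}$, with level $(c+1,1)$ and $R=P_{c+1}$.
\item If $R=\{\pi\}$ and $(c,j)=(r,L)$, he moves to $t$.
\end{itemize}
By the definition of $\Delta$, each move to an ordinary vertex preserves the invariant. To get through level $(c,j)$, Eve must play at least $gq-1$ probes of $P_c$. Before each of them she must walk from $x_j^c$ to $U_c$, which takes at least $L-j+1$ steps. Summing over the levels proves the claim.
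\end{proof}

\begin{theorem}\label{thm:rate}
In every reachability game, $(\W^i)$ and $(\WAlt^i)$ stabilize within $\frac12n^3s$ iterations. The worst-case number of iterations is $(\frac12+o(1))n^3s$ as $n,s\to\infty$, even for constraints that are finite unions of intervals.
\end{theorem}

\begin{proof}
The bound of Lemma~\ref{lem:upper} is at most $\frac12n^3s$. In Lemma~\ref{lem:lower}, take $r=\lfloor\sqrt{\min(n,s)}\rfloor$, $g=\lfloor(n-2)/r\rfloor$ and $q=s-2r$, and add isolated absorbing vertices to get $n$ vertices. Then $rg\sim n$, $L\sim n$ and $q\sim s$.
\end{proof}

\section{Complexity of the winning region}

In this section, $\Omega$ is a parity objective. The \emph{membership problem} asks whether a given position $(v,K)$ of a given game is winning. In this problem, the constraints and $K$ are finite unions of intervals, with endpoints in binary, and $N$ is the size of the input. We address three questions.
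\begin{description}
\item[Q1] How fast can membership be decided, in terms of $n$ and $s$?
\item[Q2] Does it become easier when the number of vertices is fixed?
\item[Q3] How large can the antichain $\red\Win$ be?
\end{description}
We use the positional determinacy of finite parity games~\cite{Zie98}: Adam has one positional strategy that wins from all vertices from which Eve has no winning strategy.

\subsection{A polynomial-space algorithm}

Exploring the knowledge game can cost $2^{\Omega(n^2s)}$. For instance, for $n\ge2$, give each triple $e\in V\times\Sigma\times V$ the constraint $\N\setminus\{k_e\}$, with distinct numbers $k_e$. Every set of edges containing a fixed Hamiltonian cycle is the edge set of a path. Hence at least $2^{n^2s-n}$ knowledge sets are reachable. We avoid this cost by enumerating the strongly connected components of a strategy of Adam in $\Min$.

\begin{definition}
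A \emph{block} in $Y\subseteq V$ is a pair $(B,f)$, where $\emptyset\ne B\subseteq Y$ and $f$ maps each pair $(u,a)$ with $u\in B$ and $a\in\En(u)$ to a vertex of $Y$. A triple $(u,a,f(u,a))$ is \emph{inner} if $f(u,a)\in B$, and is an \emph{exit} otherwise. The block is \emph{valid} if all these triples are edges, the inner edges make $B$ strongly connected, and no infinite path of inner edges is in $\Omega$. (A single vertex counts as strongly connected.)

For $v\in Y$, the predicate $\Lose(v,K,Y)$ holds if there is a valid block $(B,f)$ in $Y$, with set $I$ of inner edges, such that $v\in B$, $K\cap\nabla(I)\ne\emptyset$, and
\[
\Lose\bigl(u',\,K\cap\nabla(I\cup\{e\}),\,Y\setminus B\bigr)\quad\text{holds for every exit }e=(u,a,u').
\]
\end{definition}

\begin{lemma}\label{lem:blocks}
For a parity objective and arbitrary constraints, $(v,K)$ is losing if and only if $\Lose(v,K,V)$ holds.
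\end{lemma}

\begin{proof}
We first show by induction on $|Y|$ that $\Lose(v,K,Y)$ implies that $(v,K)$ is losing. Suppose that $\sigma$ wins from $(v,K)$, and answer its actions with the map $f$ of a witnessing block. If the path stays in $B$, it is a $k$-path for some $k\in K\cap\nabla(I)$, and is not in $\Omega$. If it takes an exit $e=(u,a,u')$, the residual property and downward closure make $(u',K\cap\nabla(I\cup\{e\}))$ winning, contrary to the induction hypothesis. Both cases are impossible.

Conversely, let $(v,K)$ be losing, and choose a minimal losing position below it. The part of $\Min$ reachable from there is a finite parity game. By Lemma~\ref{lem:min}(2), Adam has a positional strategy that wins from all its positions. Let $\Gamma$ be the graph of the moves that follow this strategy. For a position $p=(u,J)$ of $\Gamma$, let $V_p$ be the set of vertices occurring in positions reachable from $p$ in $\Gamma$. It suffices to prove
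\[
\Lose(u,K',Y)\quad\text{for all }K'\supseteq J\text{ and }Y\supseteq V_p.
\]
We use induction on the number of positions reachable from $p$.

Knowledge sets never grow, so the strongly connected component of $p$ has the form $B\times\{J\}$. Let $f(w,a)$ be the vertex of Adam's answer to $a$ at $(w,J)$. By Lemma~\ref{lem:min}(1), every position that is reachable from $p$ and has its vertex in $B$ lies in this component. The inner edges of $(B,f)$ are thus exactly the moves within the component. Since Adam's strategy is winning, the block is valid. Moreover $J\subseteq K'\cap\nabla(I)$.

An exit $e$ comes from a move to a position $p'=(u',J')$ outside the component, with $J'\subseteq J\cap\nabla(e)\subseteq K'\cap\nabla(I\cup\{e\})$. The component is not reachable from $p'$, so $V_{p'}\subseteq Y\setminus B$. The induction hypothesis for $p'$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:algo}
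The membership problem can be solved by an algorithm that uses polynomial space and time $n^{ns}(s+1)^nN^{O(1)}$. This is $n^{(1+o(1))ns}N^{O(1)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Evaluate $\Lose(v,K,V)$ recursively, enumerating in each call the blocks that contain the current vertex. The recursion has depth at most $n$. Testing validity is a cycle search in a graph, and intersections of constraints create no new interval endpoints. So the space is polynomial, and each examined block takes polynomial time outside recursive calls.

An examination is identified by a sequence $(B_1,f_1),e_1,\dots,e_{d-1},(B_d,f_d)$ of disjoint blocks and chosen exits, in which all blocks but possibly the last are valid. Encode it by the union $f$ of the maps $f_i$, with the exits $e_i$ marked. No triple of a block leads to an earlier block. So $B_1,\dots,B_{d-1}$ are strongly connected components of the graph of $f$.

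The encoding determines the sequence. The number of marks gives $d$. If $d>1$, then $B_1$ is the component of $v$, and $e_1$ is the marked edge whose source is in $B_1$. We continue from the endpoint of $e_1$, and finally obtain $B_d$ as the remaining vertices on which $f$ is defined.

At each vertex, either $f$ is undefined, or there are at most $n^s$ choices for $f$ and $s+1$ for a possible mark. The number of examinations is thus at most $(1+(s+1)n^s)^n\le3(s+1)^nn^{ns}$. The last claim follows from $(s+1)^n\le2^{ns}$.
\end{proof}

The strong exponential time hypothesis (SETH)~\cite{IP01} asserts that, for every $\delta>0$, there is $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. Under SETH, Theorem~\ref{thm:algo} gives the right exponent for Q1. The same reduction gives a lower bound for Q2.

\begin{theorem}\label{thm:hard}
The following hold already for reachability objectives and $K=\N$.
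\begin{enumerate}
\item Membership is \textsf{coNP}-hard on arenas with five vertices.
\item Under SETH, there is no $\varepsilon>0$ such that membership can be decided in time $n^{(1-\varepsilon)ns}N^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula with $\nu$ variables and exactly $w$ literals per clause, repetitions allowed. Choose positive integers $b,q,r$ such that $b2^bq\ge\nu$ and $q^r$ is at least the number of clauses. Fix a surjection $z\mapsto C_z$ from $\{1,\dots,q\}^r$ onto the clauses.

The vertices are \emph{hubs} $h_\alpha$ for $\alpha\in\{0,1\}^b$, vertices $c_1,\dots,c_r$, an absorbing vertex $c_{r+1}=\bot$, and $t$. The actions are $1,\dots,q$, $\nxt$ and $\mathsf{stop}$. So $n=2^b+r+2$ and $s=q+2$. After adding dummy variables, split the variables into packets of size $b$, one for each pair $(h,i)$ of a hub and an index $i\le q$.

Identify an initial segment of $\N$ with the pairs $(z,j)$, where $z\in\{1,\dots,q\}^r$ and $1\le j\le w$. Larger numbers behave like the last pair. Every enabled action at a vertex other than $\bot$ may lead to $t$. For $k=(z,j)$, the other transitions are as follows.
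\begin{itemize}
\item At a hub, $\nxt$ leads to the next hub in a fixed cyclic order, and $\mathsf{stop}$ leads to $c_1$.
\item At a hub $h$, action $i$ may lead to $h_\alpha$, unless assigning $\alpha$ to the packet $(h,i)$ falsifies the $j$-th literal of $C_z$.
\item At $c_\rho$ with $\rho\le r$, the enabled actions are $1,\dots,q$. Action $i$ may lead to $c_{\rho+1}$ if $z_\rho=i$.
\end{itemize}

We claim that Eve wins from a hub, with knowledge $\N$, if and only if $\varphi$ is unsatisfiable. Suppose that $\varphi$ is unsatisfiable. Using $\nxt$ to move between hubs, Eve plays each pair $(h,i)$ once. Unless $t$ has been reached, the answers define an assignment, which falsifies some clause $C_z$. They thereby exclude all numbers $(z,j)$. She plays $\mathsf{stop}$ and spells $z$. The path cannot reach $\bot$, so it reaches $t$.

Suppose now that an assignment $\beta$ satisfies $\varphi$. Against any strategy, consider the path that answers each $(h,i)$ according to $\beta$ and never moves to $t$. Let $z$ be the word spelled after $\mathsf{stop}$, or any word if Eve never stops. Let $j$ index a literal of $C_z$ that is true under $\beta$. The path is a $(z,j)$-path that avoids $t$. This proves the claim.

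For fixed $b,r,w$, the arena can be built in time polynomial in $q$ and $|\varphi|$. For the first item, take $w=3$, $b=r=1$, and $q$ the maximum of $\nu$ and the number of clauses.

For the second, suppose that such an algorithm exists, with $\varepsilon<1$. Given $w$, take $r=w+1$, and a constant $b$ so large that $(1-\varepsilon)n\log_2n\le(1-\varepsilon/2)b2^b$. Put $q=\lceil\nu/(b2^b)\rceil$. There are at most $(2\nu)^w$ distinct clauses, which is at most $q^r$ for large $\nu$. The algorithm then solves $w$-SAT in time $2^{(1-\varepsilon/2)\nu}\nu^{O(1)}$. As $w$ is arbitrary, SETH fails.
\end{proof}

\subsection{Arenas with few vertices}

Fixing the number of vertices bounds neither the number of actions nor the number of times knowledge can shrink. It does bound the number of iterations in Theorem~\ref{thm:main}, and this answers Q2 for general arenas.

\begin{theorem}\label{thm:conp}
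Membership is in \textsf{coNP} on every class of arenas whose simple paths have bounded length. It is \textsf{coNP}-complete for every fixed number $n\ge5$ of vertices.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, a position is losing if and only if it is not in $\Z^\ell\dn$. Unfolding Proposition~\ref{prop:threat} gives a certificate for the latter. It is a tree with at most $\ell$ levels. Each node carries a threat $(H,X)$ and has one child for each edge of $X$. At level $\ell$ we require $X=\emptyset$, since $\Z^0\dn$ contains every position.

The tree has at most $\ell|E|^\ell$ nodes. Each threat is certified by a positional winning strategy of Adam in $G(H,F_X)$. These strategies, and the non-emptiness conditions, can be checked in polynomial time. Hardness follows from Theorem~\ref{thm:hard}, after adding isolated vertices.
\end{proof}

On deterministic arenas we can do better. The idea is again that a return to $v$ with more knowledge cannot hurt Eve.

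\begin{theorem}\label{thm:det}
On deterministic arenas, membership can be decided in time $N^{O(n)}$. It is thus in \textsf{PTIME} for every fixed $n$.
\end{theorem}

\begin{proof}
For $Y\subseteq V$, call $(v,K)$ \emph{$Y$-winning} if some strategy ensures, for all $k\in K$, that the path from $v$ visits $Y$ or is in $\Omega$. We want to decide the case $Y=\emptyset$.

Let $K\neq\emptyset$ and $a\in\En(u)$. By determinism, the sets $K\cap\nabla(u,a,u')$, for $u'\in V$, partition $K$. Either one edge $(u,a,u')$ is in $E_K$, and it is taken for all $k\in K$, or at least two parts are non-empty. In the second case we say that $(u,a)$ \emph{splits} $K$. The procedure $\Solve(v,K,Y)$ runs as follows.
\begin{enumerate}
\item Return true if $K=\emptyset$, or if some path from $v$ with edges in $E_K$ reaches $Y$ or belongs to $\Omega$. (If neither holds, then $v\notin Y$.)
\item Look for a pair $(u,a)$ that splits $K$, such that $u$ is reachable from $v$ through $E_K$ and $\Solve(u',K\cap\nabla(u,a,u'),Y\cup\{v\})$ is true for all $u'$. Return false if there is none.
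\item For the first pair found, return the conjunction over $u'$ of $\Solve(v,K\cap\nabla(u,a,u'),Y)$.
\end{enumerate}

We show that it returns true exactly on $Y$-winning positions. We use induction on $|V\setminus Y|$, and then on the number of atoms that $K$ meets. A positive answer in step~1 is correct, since Eve can follow the path. Suppose that step~3 returns true. Eve walks to $u$, plays $a$, and arrives at some $u'$ with knowledge $K'=K\cap\nabla(u,a,u')$. She follows a $(Y\cup\{v\})$-winning strategy for $(u',K')$. If it visits $v$, she switches to a $Y$-winning strategy for $(v,K')$. Hence $(v,K)$ is $Y$-winning.

Conversely, let $\sigma$ be $Y$-winning for $(v,K)$, and suppose that step~1 does not return. Until a splitting pair is played, $\sigma$ produces the same path for all $k\in K$, with edges in $E_K$. As step~1 failed, this path avoids $Y$ and is finite. It ends with a splitting pair $(u,a)$, and the continuations of $\sigma$ show that all $(u',K\cap\nabla(u,a,u'))$ are $Y$-winning. So step~2 finds a pair. Whichever pair it finds, step~3 returns true, because $(v,K')$ is $Y$-winning for every $K'\subseteq K$.

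There are $m=O(N)$ atoms. Starting from one call, the calls with non-empty sets generated by step~3 form a tree. Each inner node has at least two children, and their sets meet disjoint families of atoms. This tree has fewer than $2m$ nodes. Each node makes at most $n^2s$ calls with a larger $Y$, and does polynomial further work. Since $Y$ grows at most $n$ times, the total time is $(2mn^2s)^nN^{O(1)}$.
\end{proof}

\subsection{The size of the antichain}

We finish with Q3, allowing arbitrary constraints again. Counting the elements of $\mathcal K$ gives the bound $n\cdot2^{2^{n^2s}}$. Lemma~\ref{lem:blocks} lowers the top exponent from $n^2s$ to $ns\log_2(n+1)$, which is asymptotically exact.

\begin{theorem}\label{thm:size}
For a parity objective, $\red\Win$ has at most $n\cdot2^{(n+1)^{ns}}$ elements. For all $n,s\ge4$, there is a deterministic reachability game with $n$ vertices and $s$ actions in which it has at least $2^{(n-2)^{(n-2)(s-3)}}$ elements. The constraints of this game are unions of residue classes, with total description size polynomial in $n$ and $s$.
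\end{theorem}

\begin{proof}
Call a set of edges \emph{functional} if it contains at most one edge for each pair $(u,a)$. There are at most $(n+1)^{ns}$ such sets. The blocks along a branch of the recursion for $\Lose(v,K,V)$ are disjoint. So this recursion uses $K$ only through tests $K\cap\nabla(H)\ne\emptyset$ with $H$ functional. Suppose that $(v,K)$ and $(v,K')$ are maximal winning positions that agree on all these tests. Then $K\cup K'$ agrees with them too, so $(v,K\cup K')$ is winning and $K=K'$. This gives the upper bound.

For the lower bound, let $d=n-2$ and $q=s-3$. Take hubs $0,\dots,d-1$ and absorbing vertices $t$ and $\bot$. For each hub $h$ and each $i\le q$, choose an odd prime $p_{h,i}\ge d$, all distinct and of polynomial magnitude. At $h$, action $i$ leads to the hub $\alpha_{h,i}(k)=\min(k\bmod p_{h,i},\,d-1)$. Action $\nxt$ moves cyclically between hubs. For $b\in\{0,1\}$, action $\mathsf{guess}_b$ leads to $t$ if $k\equiv b\pmod2$, and to $\bot$ otherwise. Let $\alpha(k)\in\{0,\dots,d-1\}^{dq}$ be the vector of all the values $\alpha_{h,i}(k)$.

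From a hub, $K$ is winning if and only if $\alpha(k)$ determines the parity of $k$ on $K$. Indeed, if it does, Eve reads all of $\alpha(k)$ and then guesses. If it does not, two numbers in $K$ of different parities produce the same path until her first guess, and she fails against one of them. By the Chinese remainder theorem, every vector occurs with both parities. The maximal winning sets at a hub are therefore in bijection with the functions $\{0,\dots,d-1\}^{dq}\to\{0,1\}$. There are $2^{d^{dq}}$ of them.
\end{proof}

In particular, with semilinear constraints, any algorithm that lists $\W^\infty$ takes doubly exponential time in the worst case.

\section{Conclusion}

For every prefix-independent objective, the maximal elements of Eve's winning region are obtained after at most $n$ iterations of one operator on antichains. The earlier sequences, which handle reachability, need about $n^3s/2$ iterations in the worst case. For parity objectives and finite unions of intervals, minimal losing positions also give a membership algorithm whose exponent is optimal under SETH, and a \textsf{coNP} bound for a fixed number of vertices.

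These are worst-case results, and we have not implemented the algorithms. It remains to be seen whether the threats of Proposition~\ref{prop:threat} can be generated selectively enough for $\Z$ to compete with $\WAlt$ in practice.

\end{document}
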